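# Optimal Aggregation of Ridge Regressors and Arbitrary Affine Smoothers in Random Design, under a Noise Floor and without Sample Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that one can compete with the best of $M$ smoothers that are affine in the labels, using only the $n$ observations on which they are trained. We assume a bounded regression function and sub-Gaussian noise, with known scale and a known positive lower bound on the noise variance. The input distribution and the smoothers are otherwise arbitrary. A convex program, followed by a randomized form of leave-one-out cross-validation, gives a predictor whose expected out-of-sample risk exceeds that of the best full-sample smoother by $O(\log M/n)$. This order is optimal. For kernel ridge regression with $K$ ridge parameters, each ranging over $(0,\infty]$, the excess is $O(K\log n/n)$. Without the lower bound on the noise, two affine smoothers can force a constant excess on every method.

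## 1 Introduction

A ridge parameter is tuned in order to predict as well as the best ridge estimator trained on the same data. The standard tools are cross-validation (CV) and its approximations [9]. Pelckmans, Suykens and De Moor [15] relaxed this task to a convex program and averaged the fitted models over the folds. They proposed it as a first step towards automatic tuning of splines, kernels and feature subsets, and did not bound the risk of the resulting predictor.

Two kinds of sharp guarantee are available. In a fixed design, where the error is measured at the training inputs, $M$ affine estimators can be aggregated at the optimal cost $\log M/n$. This is due to Bellec [1], following [13, 6]; see also [16]. Bellec and Yang [2] removed the factor $\log M$ along a ridge path. In a random design, where the error is measured at a new input, the cost $\log M/n$ is known for candidates that are independent of the data [19, 12]. Applying it to trained candidates requires splitting the sample. The comparison is then with estimators trained on fewer points, as it is in the general bounds for CV [20, 14]. Even if holding out $m$ points raises the risk by only $m/n$, the resulting guarantee is of order $\sqrt{\log M/n}$. For ridge regression, leave-one-out tuning is known to be asymptotically optimal under random matrix models of the inputs [10].

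This paper obtains the cost $\log M/n$ in a random design without splitting. Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)\sim P$, with $X$ in any measurable space. Write $R(f)=\mathbb E(Y-f(X))^2$. We assume that, for a known $s\in(0,1]$, almost surely

$$\mathbb E[Y^2|X]\le 1,\qquad \mathbb E\big[e^{t(Y-\mathbb E[Y|X])}\big|X\big]\le e^{t^2/2}\ \ \forall t\in\mathbb R,\qquad \operatorname{Var}(Y|X)\ge s^2. \tag{1}$$

The first two conditions hold whenever $|Y|\le1$. All three hold, after rescaling, for a bounded regression function with Gaussian noise. An *affine smoother* is an estimator

$$f(x)=\alpha_0(x;X_1,\dots,X_n)+\sum_{i=1}^n\alpha_i(x;X_1,\dots,X_n)\,Y_i \tag{2}$$

with arbitrary measurable $\alpha_i$. For any such $f_1,\dots,f_M$ with $M\ge2$, we construct a predictor $\hat f$ that satisfies, under (1),

$$\mathbb E R(\hat f)\le\min_j\mathbb E R(f_j)+\frac{C\log M}{s^6\,n}. \tag{3}$$

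Here $C$ is an absolute constant and every $f_j$ is trained on all $n$ points. We know of no earlier bound of this kind for arbitrary smoothers.

- (Generality): No stability, norm bound or moment condition on the inputs is needed. The candidates may be ridge regressors, splines, principal component regressors, nearest neighbour rules, local polynomials or least squares interpolants.
- (Convexity): A convex program replaces each smoother by a ridge regression with ridge $s^2$ whose expected leave-one-out error is no larger under (1). The general problem thus reduces to choosing among ridge regressions.
- (Ridge): Under (1), the whole ridge path of any kernel is matched at cost $O(\log n/n)$ for fixed $s$. No minimal regularization constant is imposed.
- (Limits): The order $\log M/n$ cannot be improved, and the noise floor cannot be dropped. The weights of the candidates must also depend on the query point, so no single combination of them, as produced by stacking [4] or Q-aggregation [12], can satisfy (3) in general.

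Several ingredients are borrowed. Passing from leave-one-out error on $n+1$ points to expected risk follows [11, 7]. Averaging selections over random subsamples is the idea of bagging [3] and of aggregated hold-out [14]. Paying for selection with the variance that averaging removes is standard in aggregation [13, 12]. Proposition 1 is a leave-one-out counterpart of Cohen's admissibility theorem [5], and Proposition 2 is in the spirit of [18]. To these we add the masked criterion (9) and the correction term in (11).

Section 2 gives the convex reduction and two probabilistic tools. Section 3 constructs the predictor and proves (3). Section 4 gives the lower bounds.

## 2 Leave-one-out Solution Set

We first work with $N$ fixed inputs. Throughout, $\beta=s^{-2}\ge1$, and $C$ denotes absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. The diagonal part of a matrix $A$ is $\operatorname{Diag}(A)$, and $\operatorname{diag}(v)$ is the diagonal matrix with entries $v$.

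**Definition 1 (Regular Labels and Residual Maps)** *A random vector $y=\mu+\xi\in\mathbb R^N$ with mean $\mu$ is regular if its coordinates are independent and satisfy $\mathbb Ey_i^2\le1$, $\mathbb Ee^{t\xi_i}\le e^{t^2/2}$ for all $t$, and $\mathbb E\xi_i^2\ge s^2$. A residual map is an affine map $r(y)=By+c$ on $\mathbb R^N$ with $B_{ii}=1$ for all $i$.*

Regularity implies $|\mu_i|\le1$. For a residual map, $y_i-r(y)_i$ is a prediction of $y_i$ that does not use $y_i$. For example, ridge regression with Gram matrix $\Omega$ and ridge $\gamma$ has the leave-one-out residuals [9]

$$r(y)=\operatorname{Diag}(\Gamma^{-1})^{-1}\Gamma^{-1}y,\qquad \Gamma=\Omega+\gamma I_N. \tag{4}$$

The mean $\mu$ and second moment matrix $S$ of a regular vector lie in the compact convex set

$$\mathcal M_s=\big\{z=(\mu,S)\ \big|\ \Gamma_z:=S-\mu\mu^T\succeq s^2I_N,\ \ S_{ii}\le1\ \ \forall i\big\}.$$

They determine the expected leave-one-out error

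$$\mathcal L(r,z)=\mathbb E\|r(y)\|^2=\operatorname{tr}(BSB^T)+2c^TB\mu+\|c\|^2,$$

which is affine in $z$. To each $z\in\mathcal M_s$ we attach the residual map

$$r_z(y)=\operatorname{Diag}(\Gamma_z^{-1})^{-1}\Gamma_z^{-1}(y-\mu). \tag{5}$$

By (4), this is ridge regression with offset $\mu$, Gram matrix $\Gamma_z-s^2I_N$ and ridge $s^2$.

**Proposition 1 (Convex Reduction to Ridge Regression)** *Let $r$ be any residual map. The function*

$$\phi(z)=\sum_{i=1}^N\frac1{(\Gamma_z^{-1})_{ii}}-\mathcal L(r,z) \tag{6}$$

*is concave on $\mathcal M_s$. If $z^*$ maximizes it, then $r^*=r_{z^*}$ satisfies $\mathcal L(r^*,z)\le\mathcal L(r,z)$ for every $z\in\mathcal M_s$. The matrix of $r^*$ has operator norm at most $\beta$.*

*Proof:* A residual map $\tilde r$ with matrix $\tilde B$ has $\mathcal L(\tilde r,z)=\operatorname{tr}(\tilde B\Gamma_z\tilde B^T)+\|\tilde r(\mu)\|^2$. By the Cauchy-Schwarz inequality, a vector $v$ with $v_i=1$ satisfies $v^T\Gamma_zv\ge1/(\Gamma_z^{-1})_{ii}$. Equality holds for row $i$ of the matrix in (5). Put $\psi(\tilde r,z)=\mathcal L(\tilde r,z)-\mathcal L(r,z)$. Then

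$$\phi(z)=\min_{\tilde r}\psi(\tilde r,z)=\psi(r_z,z)\le0,$$

and $\phi$ is concave because it is a minimum of affine functions.

Fix $z\in\mathcal M_s$ and let $z_t=(1-t)z^*+tz$ for $0<t<1$. Then

$$\phi(z^*)\ge\phi(z_t)=(1-t)\psi(r_{z_t},z^*)+t\psi(r_{z_t},z)\ge(1-t)\phi(z^*)+t\psi(r_{z_t},z).$$

Hence $\psi(r_{z_t},z)\le\phi(z^*)\le0$. Letting $t\to0$ gives $\psi(r^*,z)\le0$. The norm bound follows from $1/(\Gamma_z^{-1})_{ii}\le(\Gamma_z)_{ii}\le1$ and $\|\Gamma_z^{-1}\|\le\beta$. □

We always take the maximizer of least Euclidean norm. The map $r\mapsto r^*$ is then semialgebraic, hence measurable, and it does not involve the labels.

**Proposition 2 (Quadratic Forms at a Random Index)** *Let $\zeta\in\mathbb R^N$ have independent coordinates with $\mathbb Ee^{t\zeta_i}\le e^{5t^2/2}$ for all $t$. Let $(Q_\kappa,v_\kappa)$ be a finite family of matrices and vectors, independent of $\zeta$, with $\|Q_\kappa\|\le q$. Put*

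$$Z_\kappa=\zeta^TQ_\kappa\zeta-\sum_i(Q_\kappa)_{ii}\mathbb E\zeta_i^2+v_\kappa^T\zeta,\qquad U_\kappa=\|Q_\kappa\|_F^2+\|v_\kappa\|^2.$$

*Let $\pi_\kappa>0$ be fixed weights with sum one. For any random index $\hat\kappa$, with $\Lambda=1+\mathbb E\log(1/\pi_{\hat\kappa})$,*

$$\mathbb E|Z_{\hat\kappa}|\le C\Big(\sqrt{\Lambda\,\mathbb EU_{\hat\kappa}}+q\Lambda\Big). \tag{7}$$

*Proof:* Condition on the family. The Hanson-Wright inequality [17, Theorem 1.1] states that, for such a $\zeta$ and any fixed $Q$,

$$\mathbb P\big(|\zeta^TQ\zeta-\mathbb E\zeta^TQ\zeta|>C(\|Q\|_F\sqrt x+\|Q\|x)\big)\le2e^{-x}\qquad\forall x\ge0.$$

Together with the sub-Gaussian tail of $v_\kappa^T\zeta$, it gives $|Z_\kappa|\le C(\sqrt{U_\kappa x}+qx)$ outside an event of probability at most $4e^{-x}$. Let $\Theta$ be the least $t\ge0$ such that this bound holds for every $\kappa$ with $x=t+\log(1/\pi_\kappa)$. A union bound gives $\mathbb P(\Theta>t)\le4e^{-t}$, so $\mathbb E\Theta\le4$. Evaluate the bound at $\hat\kappa$, take expectations and apply Cauchy-Schwarz. □

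For an affine map $D$ on $\mathbb R^N$, let $D'$ be its matrix and put $V(D)=\|D'\|_F^2+\|D(\mu)\|^2$. The noise floor lets us bound $V(D)$ by the value of $D$ at the observed labels.

**Proposition 3 (Use of the Noise Floor)** *Let $y$ be regular, and let $D_\kappa$ be finitely many fixed affine maps with $\|D_\kappa'\|\le q$. With $\hat\kappa$ and $\Lambda$ as in Proposition 2,*

$$\mathbb EV(D_{\hat\kappa})\le C\beta\big(\mathbb E\|D_{\hat\kappa}(y)\|^2+\beta q^2\Lambda\big). \tag{8}$$

*Proof:* For a fixed $D$ we have $\mathbb E\|D(y)\|^2\ge\|D(\mu)\|^2+s^2\|D'\|_F^2\ge V(D)/\beta$. The deviation of $\|D(y)\|^2$ from its mean has the form $Z$ with $\zeta=\xi$, $Q=D'^TD'$ and $v=2D'^TD(\mu)$. Here $\|Q\|\le q^2$ and $U\le4q^2V(D)$. By (7),

$$\beta^{-1}\mathbb EV(D_{\hat\kappa})\le\mathbb E\|D_{\hat\kappa}(y)\|^2+Cq\sqrt{\Lambda\,\mathbb EV(D_{\hat\kappa})}+Cq^2\Lambda.$$

The square root term is at most $\frac12\beta^{-1}\mathbb EV(D_{\hat\kappa})+C\beta q^2\Lambda$, which gives (8). □

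## 3 Tuning the Trade-off in Affine Smoothing

### 3.1 Learning the Smoother using a Masked CV Criterion

Let $r_k(y)=B_ky+c_k$, $k=1,\dots,M$, be residual maps with $\|B_k\|\le\beta$. Fix weights $\pi_k>0$ with sum one and put $\ell_k=\log(1/\pi_k)$. Let $\eta=\eta_0\beta^{-2}$ and $\tau=\tau_0\beta^3$. The absolute constants $\eta_0\in(0,1/8]$ and $\tau_0>0$ are chosen at the end of the proof below.

One of the $N$ inputs will be the query point, whose label is unknown. The criterion $\|r_k(y)\|^2$ therefore cannot be computed, and we estimate it from a random half of the labels. For a mask $\epsilon\in\{0,1\}^N$, put $w=2\,\epsilon\circ y$ and

$$\mathrm{CV}_k(\epsilon)=\|r_k(w)\|^2-\frac12\sum_{i=1}^N(B_k^TB_k)_{ii}\,w_i^2. \tag{9}$$

For a uniformly random mask and given $y$, the $w_i$ are independent with mean $y_i$ and second moment $2y_i^2$. Hence (9) has conditional mean $\|r_k(y)\|^2$. Select

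$$\hat k(\epsilon)=\arg\min_k\ \mathrm{CV}_k(\epsilon)+\tau\ell_k, \tag{10}$$

breaking ties by the smallest index. The masks are used only for this selection. The selected smoothers still use all available labels.

For a pair of indices, let $\Delta_{kl}=B_k-B_l$, and let $\delta_{kl}\in\mathbb R^N$ be the diagonal of $\Delta_{kl}\Delta_{kl}^TB_k$. Define the corrected predictions

$$F_{kl}(y)=y-r_k(y)+\eta\,\Delta_{kl}\Delta_{kl}^T\,r_k(y),\qquad F^0_{kl}(y)=F_{kl}(y)-\eta\,\delta_{kl}\circ y. \tag{11}$$

The matrix of $F^0_{kl}$ has zero diagonal. With two independent uniform masks $\epsilon,\epsilon'$, set

$$g_i=\mathbb E\Big[F^0_{\hat k(\epsilon)\hat k(\epsilon')}(y)_i\ \Big|\ y,\ \epsilon_i=\epsilon'_i=0\Big]. \tag{12}$$

Neither the two selections nor the prediction in (12) use $y_i$, so $g_i$ is a function of the other labels. Let $[\,\cdot\,]$ denote coordinatewise clipping to $[-1,1]$.

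The correction in (11) has the following purpose. The selection error caused by masking is governed by the gradient of $\|r_k\|^2-\|r_l\|^2$, which is twice $\Delta_{kl}^Tr_k+B_l^T(r_k-r_l)$. Averaging over the masks gains a multiple of $\|r_k-r_l\|^2$, and this pays for the second term only. The correction gains a multiple of $\|\Delta_{kl}^Tr_k\|^2$, which pays for the first.

**Theorem 1 (Leave-one-out Oracle Inequality)** *There are absolute constants $\eta_0,\tau_0$ such that, for residual maps with $\|B_k\|\le\beta$ and every regular $y$,*

$$\mathbb E\|y-[g]\|^2\le\min_j\Big\{\mathbb E\|r_j(y)\|^2+\tau_0\beta^3(1+\ell_j)\Big\}. \tag{13}$$

*Proof:* Fix $j$. Let $\epsilon,\epsilon',\epsilon''$ be uniform masks, independent of each other and of $y$. Put $k=\hat k(\epsilon)$, $l=\hat k(\epsilon')$ and $m=\hat k(\epsilon'')$. Given $y$, these three indices are independent and identically distributed. Write $\Delta=\Delta_{kl}$, so that $\|\Delta\|\le2\beta$, and $\delta=\delta_{kl}$. Define

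$$d=r_k(y)-r_l(y),\qquad u=\Delta^Tr_k(y),\qquad \bar f=\mathbb E[F_{kl}(y)|y],$$

$$a=\mathbb E\|d\|^2,\quad b=\beta^{-2}\mathbb E\|u\|^2,\quad \Lambda=1+\mathbb E\ell_k,\quad \rho=\beta^3\Lambda,\quad T=a+b+\rho.$$

We apply Propositions 2 and 3 at the indices $(k,l)$ and $(k,l,m)$ with product weights, which multiplies $\Lambda$ by at most three. No constant $C$ below depends on $\eta_0$ or $\tau_0$.

*Step 1: the gain.* Let $\bar r=\mathbb E[r_k(y)|y]$, so that $y-\bar f=\bar r-\eta\,\mathbb E[\Delta u|y]$. We have $\mathbb E\|r_k(y)-\bar r\|^2=a/2$, and hence $\mathbb E\|\bar r\|^2=\mathbb E\|r_k(y)\|^2-a/2$. Also $\mathbb E\|\Delta u\|^2\le4\beta^4b$. Since $r_k(y)^T\Delta u=\|u\|^2$,

$$\mathbb E\,\bar r^T\Delta u=\mathbb E\|u\|^2-\mathbb E\,(r_k(y)-\bar r)^T\Delta u\ge\beta^2\big(b-\sqrt{2ab}\big)\ge\beta^2(b/2-a).$$

Expanding the square and using $\eta_0\le1/8$ gives

$$\begin{aligned}\mathbb E\|y-\bar f\|^2&\le\mathbb E\|r_k(y)\|^2-\frac a2-\eta_0(b-2a)+4\eta_0^2b\\&\le\mathbb E\|r_k(y)\|^2-\frac a4-\frac{\eta_0b}2.\end{aligned} \tag{14}$$

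*Step 2: the cost of selection.* The mask $\epsilon$ is independent of $(y,l)$. Unbiasedness of (9) and the definition (10) therefore give

$$\mathbb E\,\mathrm{CV}_l(\epsilon)=\mathbb E\|r_l(y)\|^2=\mathbb E\|r_k(y)\|^2,\qquad \mathbb E\,\mathrm{CV}_k(\epsilon)\le\mathbb E\|r_j(y)\|^2+\tau(1+\ell_j)-\tau_0\rho.$$

We now compare the two left-hand sides. Let $\zeta=w-\mu$. Its coordinates $2\epsilon_i\xi_i+(2\epsilon_i-1)\mu_i$ are independent and satisfy $\mathbb Ee^{t\zeta_i}\le e^{2t^2}\cosh(t\mu_i)\le e^{5t^2/2}$.

For a fixed pair of indices, consider the affine map $H=B_k^Tr_k-B_l^Tr_l$. Its matrix $H'=B_k^TB_k-B_l^TB_l$ has norm at most $\beta^2$. Expanding (9) in $\zeta$ gives $\mathrm{CV}_k(\epsilon)-\mathrm{CV}_l(\epsilon)=h_{kl}+Z_{kl}$. Here $h_{kl}=-h_{lk}$ is a constant, and $Z_{kl}$ is as in Proposition 2 with

$$Q=H'-\tfrac12\operatorname{Diag}(H'),\qquad v=2H(\mu)-\operatorname{Diag}(H')\mu.$$

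Thus $\|Q\|\le2\beta^2$ and $U\le8V(H)$.

The random pair $(k,l)$ is exchangeable, so $\mathbb Eh_{kl}=0$. At this pair $H(y)=u+B_l^Td$, so $\mathbb E\|H(y)\|^2\le2\beta^2(a+b)$. By (8), $\mathbb EV(H)\le C\beta^3T$. By (7), $\mathbb E|Z_{kl}|\le C\sqrt{\rho T}$. Hence

$$\mathbb E\|r_k(y)\|^2\le\mathbb E\|r_j(y)\|^2+\tau(1+\ell_j)-\tau_0\rho+C\sqrt{\rho T}. \tag{15}$$

*Step 3: the cost of removing the diagonal.* We have $\|\delta\|_\infty\le4\beta^3$ and $\|\delta\|_1\le\|\Delta\|_F\|\Delta^TB_k\|_F\le\beta\|\Delta\|_F^2$. Applying (8) to the maps $r_k-r_l$ gives $\mathbb E\|\delta\|_1\le C\beta^2(a+\rho)$. Applying (7) with $\zeta=\xi$, $Q=\operatorname{diag}(|\delta|)$ and $v=0$ gives

$$\mathbb E\sum_i|\delta_i|\xi_i^2\le\mathbb E\|\delta\|_1+C\Big(\sqrt{\rho\,\mathbb E\|\delta\|_1}+\rho\Big).$$

Therefore

$$W:=\eta\,\mathbb E\sum_i|\delta_i|(1+\xi_i^2)\le C\eta_0(a+\rho). \tag{16}$$

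*Step 4: the cost of hiding one label.* Let $\omega_i=4(1-\epsilon_i)(1-\epsilon'_i)-1$. These variables are independent and centered, take values in $\{-1,3\}$, and are independent of $(y,m)$. By Hoeffding's lemma, $\mathbb Ee^{t\omega_i}\le e^{2t^2}$. Definition (12) reads $g_i=\mathbb E[(1+\omega_i)F^0_{kl}(y)_i\,|\,y]$.

Introduce the affine map, indexed by $(k,l,m)$,

$$D(y)=F^0_{kl}(y)-(y-r_m(y))=r_m(y)-r_k(y)+\eta\Delta u-\eta\,\delta\circ y.$$

Its matrix has zero diagonal and norm at most $2\beta+8\eta\beta^3\le3\beta$. Since $\mathbb E[\omega\circ(y-r_m(y))|y]=0$,

$$g-\bar f=e-\eta\,\mathbb E[\delta\circ y|y],\qquad\text{where}\quad e=\mathbb E[\omega\circ D(y)|y]. \tag{17}$$

From $y_i^2\le2(1+\xi_i^2)$ we get $\eta^2\mathbb E\|\delta\circ y\|^2\le8\eta_0\beta W$. Hence $\mathbb E\|D(y)\|^2\le C\beta T$, and (8) gives $\mathbb EV(D)\le C\beta^2T$.

We use (7) twice more. First,

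$$\mathbb E\|e\|_1=\mathbb E\,\omega^T\big(\operatorname{sign}(e)\circ D(y)\big).$$

Take $\zeta=\omega$, $Q=0$ and $v=\operatorname{sign}(e)\circ D(y)$. For each fixed index, $v$ is a function of $y$ and so is independent of $\omega$. Second,

$$\mathbb E\,\xi^Te=\mathbb E\,\xi^T\operatorname{diag}(\omega)D(y).$$

Take $\zeta=\xi$, $Q=\operatorname{diag}(\omega)D'$ and $v=\omega\circ D(\mu)$. This $Q$ has zero diagonal and norm at most $9\beta$, and $U\le9V(D)$. The two applications give

$$\mathbb E\|e\|_1+|\mathbb E\,\xi^Te|\le C\big(\sqrt{\Lambda\beta T}+\sqrt{\Lambda\beta^2T}+\beta\Lambda\big)\le C\sqrt{\rho T}. \tag{18}$$

*Step 5: conclusion.* Each $g_i$ is independent of $\xi_i$. Thus $\mathbb E\|y-[g]\|^2=\mathbb E\|\xi\|^2+\mathbb E\|[g]-\mu\|^2$ and $\mathbb E\,\xi^T(g-\mu)=0$. The function $t\mapsto([t]-\mu_i)^2$ is $4$-Lipschitz and at most $(t-\mu_i)^2$. Consequently,

$$\begin{aligned}\mathbb E\|y-[g]\|^2&\le\mathbb E\|\xi\|^2+\mathbb E\|\bar f-\mu\|^2+4\,\mathbb E\|g-\bar f\|_1\\&=\mathbb E\|y-\bar f\|^2+2\,\mathbb E\,\xi^T(\bar f-g)+4\,\mathbb E\|g-\bar f\|_1\\&\le\mathbb E\|y-\bar f\|^2+C\sqrt{\rho T}+8W.\end{aligned}$$

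The last line uses (17), (18) and $(2|\xi_i|+4)|y_i|\le8(1+\xi_i^2)$. Insert (14), (15) and (16). For absolute constants $C_1,C_2\ge1$, the excess of $\mathbb E\|y-[g]\|^2$ over $\mathbb E\|r_j(y)\|^2+\tau(1+\ell_j)$ is then at most

$$-\frac a4-\frac{\eta_0b}2-\tau_0\rho+C_1\eta_0(a+\rho)+C_2\sqrt{\rho T}.$$

Choose $\eta_0=1/(8C_1)$ and $\tau_0=1+C_2^2/(2\eta_0)$. Since $C_2\sqrt{\rho T}\le\eta_0T/2+C_2^2\rho/(2\eta_0)$, this excess is nonpositive. □

### 3.2 Extension to a Random Design

Let $N=n+1$. Given $N$ inputs $x_1,\dots,x_N$, an affine smoother $f_j$ defines a residual map by $r_j(y)_i=y_i-f_j^{(-i)}(x_i)$. Here $f_j^{(-i)}$ is trained on the other $n$ points, in their given order. Leaving one point out therefore leaves a sample of the full size $n$.

To predict at $x$, insert $x$ among the training inputs at position $i$. Replace each $r_j$ by the map $r_j^*$ of Proposition 1, and compute $[g_i]$ from (12), which needs only the $n$ known labels. Define $\hat f(x)$ as the mean of these values over $i=1,\dots,N$. The construction uses $s$ and the weights $\pi_j$, and nothing else about $P$.

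**Theorem 2 (Aggregation without Sample Splitting)** *Let $f_1,\dots,f_M$ be any affine smoothers, and let $\pi_j>0$ have sum one. For every $n\ge1$ and every $P$ satisfying (1),*

$$\mathbb ER(\hat f)\le\min_j\left\{\mathbb ER(f_j)+\frac{\tau_0\big(1+\log(1/\pi_j)\big)}{s^6\,(n+1)}\right\}.$$

*Proof:* Draw $N$ independent observations from $P$, and let $y$ be their labels. For each $i$, observation $i$ and the remaining $n$ observations are distributed as a test point and a training sample. Convexity of the loss gives $N\,\mathbb ER(\hat f)\le\mathbb E\|y-[g]\|^2$.

Given the inputs, $y$ is regular, with moments $z\in\mathcal M_s$, and the maps $r_j^*$ are fixed. Theorem 1 and Proposition 1, applied conditionally, give

$$N\,\mathbb ER(\hat f)\le\mathbb E\min_j\big\{\mathcal L(r_j,z)+\tau_0\beta^3(1+\ell_j)\big\}. \tag{19}$$

Finally, $\mathbb E\mathcal L(r_j,z)=\mathbb E\|r_j(y)\|^2=N\,\mathbb ER(f_j)$, where both sides may be infinite. □

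Uniform weights give (3). For subset selection among $p$ features, give the smoother on a subset $J$ the weight $\big((p+1)\binom p{|J|}\big)^{-1}$. The cost of matching it is then at most $C(1+|J|)\log(ep)/(s^6n)$.

The proof of (19) remains valid when the finite list of residual maps is itself a measurable function of the $N$ inputs. This lets us treat a continuum of ridges. Take $K$ measurable positive semi-definite kernels, not necessarily bounded, with Hilbert spaces $\mathcal H_1,\dots,\mathcal H_K$. For $\gamma\in(0,\infty]^K$, let $f_\gamma=\sum_\nu\varphi_\nu$, where the $\varphi_\nu\in\mathcal H_\nu$ minimize

$$\sum_{i=1}^n\Big(Y_i-\sum_{\nu=1}^K\varphi_\nu(X_i)\Big)^2+\sum_{\nu=1}^K\gamma_\nu\|\varphi_\nu\|_{\mathcal H_\nu}^2.$$

The case $K=1$ with a linear kernel is the tuning problem of [15].

**Corollary 1 (Learning the Ridge without a Minimal Regularization Constant)** *There is a predictor $\hat f$, depending on the kernels and on $s$, such that for every $P$ satisfying (1),*

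$$\mathbb ER(\hat f)\le\inf_{\gamma\in(0,\infty]^K}\mathbb ER(f_\gamma)+\frac{CK\log\big((n+1)/s\big)}{s^6\,(n+1)}.$$

*Proof:* Fix $N$ inputs with Gram matrices $\Omega_\nu$, and put $t_\nu=1/\gamma_\nu\in[0,\infty)$. The estimator $f_\gamma$ is ridge regression with Gram matrix $\sum_\nu t_\nu\Omega_\nu$ and unit ridge. Let $A(t)$ be the adjugate of $I_N+\sum_\nu t_\nu\Omega_\nu$. By (4), the residual map of $f_\gamma$ is linear, with entries $B(t)_{ii'}=A(t)_{ii'}/A(t)_{ii}$. The entries of $A(t)$ are polynomials of degree less than $N$, and $A(t)_{ii}>0$.

Let $L=\sqrt{N\beta}$ and $h=1/(3LN^2)$. Our list contains the identity matrix. It also contains every matrix obtained from some $B(t)$ with $\|B(t)\|_F\le L$ by rounding the off-diagonal entries down to multiples of $h$.

This list loses at most $1$ against any $B(t)$. Indeed, let $(\mu,S)\in\mathcal M_s$, so that $S\succeq s^2I_N$ and $\|S\|\le\operatorname{tr}S\le N$. If $\|B(t)\|_F>L$, then $\operatorname{tr}(B(t)SB(t)^T)>N$, and the identity has a smaller error. Otherwise rounding moves $B(t)$ by at most $Nh$ in Frobenius norm, and changes the error by at most $N\cdot Nh\,(2L+Nh)\le1$.

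It remains to count the list. A rounded matrix is determined by the signs of the polynomials $A(t)_{ii'}-\lambda hA(t)_{ii}$, for integers $|\lambda|\le L/h+1$. There are at most $P_0=N^2(2L/h+3)$ of them. By Warren's theorem [21], in the form given in [8], any $P_0$ polynomials of degree at most $N$ in $K$ variables have at most $(8eNP_0)^K$ sign patterns, zero signs included. The size $M$ of the list thus satisfies $1+\log M\le CK\log(N/s)$.

The list, in lexicographic order, is a semialgebraic function of the Gram matrices. Apply (19) with uniform weights. □

## 4 Lower Bounds

The first example is of the standard type used in [19], and shows that (3) has the right order in $M$ and $n$.

**Proposition 4 (The Rate)** *Let $8\le M\le e^{2n}$. There are $M$ affine smoothers such that every predictor $\hat f$ has $\mathbb ER(\hat f)\ge\min_j\mathbb ER(f_j)+\log M/(32n)$ for some $P$ satisfying (1) with $s^2=3/4$.*

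*Proof:* Let $X$ be uniform on $\{\pm1\}^M$, let $h^2=\log M/(8n)\le1/4$, and let $f_j(x)=hx_j$. Under $P_j$, let $Y\in\{\pm1\}$ have conditional mean $f_j(X)$. The Kullback-Leibler divergence of $P_j$ from the law with an independent fair label is at most $h^2$. By Fano's inequality, every test for a uniformly chosen $j$ errs with probability at least $1-(nh^2+\log2)/\log M\ge1/2$.

The $f_j$ are at mutual squared distance $2h^2$ in $L^2$. Whenever the candidate nearest to $\hat f$ is wrong, the excess risk of $\hat f$ is at least $h^2/2$. The average excess is therefore at least $h^2/4$. □

**Proposition 5 (The Noise Floor)** *There is an absolute constant $c>0$ with the following property. For every $n$ there are two affine smoothers such that every predictor has $\mathbb ER(\hat f)\ge c$ for some $P$ with $|Y|\le1$ and $\min_j\mathbb ER(f_j)=0$.*

*Proof:* Let $\sigma=N^{-1/2}$, $\theta\in\{0,\sigma\}$ and $w\in\mathbb R^n$. Let $(\varphi,z)\in\mathbb R^n\times\mathbb R$ be standard Gaussian, and let $Y$ be independent of it and uniform on $[-1,1]$. The input is $X=(\varphi,z,v)$ with $v=Y+w^T\varphi+\theta z$. The smoother $f_\theta$ solves the $n$ training equations for $w$ and predicts $v-\hat w^T\varphi-\theta z$. It is affine in the labels, and has zero risk when $\theta$ is the true value.

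Draw $\theta$ uniformly, and $w$ uniformly from $[-L,L]^n$. Index the test point by $N$ and condition on all $(\varphi_i,z_i)$. Let $h$ solve $h^T\varphi_i=z_i$ for $i\le n$, and put $\lambda=\sigma(z_N-h^T\varphi_N)$. The translation

$$(\theta=0,\ w,\ Y_N)\ \longmapsto\ (\theta=\sigma,\ w-\sigma h,\ Y_N-\lambda)$$

leaves the training sample and the test input unchanged. The squared errors of any prediction at these two configurations sum to at least $\lambda^2/2$. The translation preserves Lebesgue measure, and the fraction of configurations that it keeps in the support tends to $(1-|\lambda|/2)_+$ as $L\to\infty$. By Fatou's lemma, the worst-case risk is at least

$$c_n=\tfrac14\,\mathbb E\big[\lambda^2(1-|\lambda|/2)_+\big].$$

Let $u$ be a unit vector with $\sum_{i\le N}u_i\varphi_i=0$, taken with a random sign. It is uniform on the sphere and independent of the $z_i$, and $\lambda=\sum_iu_iz_i/(\sqrt N\,u_N)$. Thus $\lambda$ has a positive density for each $n$, and it converges in law to a Cauchy variable. Every $c_n$ is positive and $c_n$ has a positive limit, so we may take $c=\frac12\inf_nc_n$. □

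**Proposition 6 (Dependence on the Query Point)** *For every $n$ there are two affine smoothers with the following property. Let $\hat f=\theta_1f_1+\theta_2f_2$, with real weights computed from the training sample alone. Then $\mathbb ER(\hat f)\ge\min_j\mathbb ER(f_j)+1/5$ for some $P$ satisfying (1) with $s^2=3/4$.*

*Proof:* Take a prime $p\ge25n^2$. Let $X=(t,h(t))$, where $t$ is uniform on $\mathbb F_p$ and $h$ is a polynomial over $\mathbb F_p$. Let $Y\in\{\pm1\}$ be independent of $X$, with mean $1/2$. Put $\chi=1$ if $X_1,\dots,X_n,x$ lie on the graph of a polynomial of degree less than $n$, and $\chi=-1$ otherwise. Let $f_1=\chi/2$ and $f_2=-\chi/2$.

Consider two priors: $h$ is uniform among the polynomials of degree less than $n$, or among the monic polynomials of degree $n$. Under both, the values of $h$ at any $n$ distinct points are independent and uniform. So the training sample and the test abscissa have the same joint law under both.

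With probability at least $1-n^2/p$, all $n+1$ abscissas are distinct. Then $\chi=1$ under the first prior and $\chi=-1$ under the second. In either case one smoother has excess risk at most $n^2/p$ over the regression function. On the other hand, $\hat f=\lambda\chi$ with $\lambda$ determined by the training sample, and

$$\tfrac12(\lambda-\tfrac12)^2+\tfrac12(\lambda+\tfrac12)^2\ge\tfrac14.$$

The difference of risks, averaged over the two priors, is therefore at least $\frac14(1-n^2/p)-n^2/p\ge1/5$. □

## 5 Conclusions

Under (1), the optimal aggregation cost $\log M/n$ is attainable for arbitrary affine smoothers trained on the full sample, whatever the input distribution. Learning $K$ ridge parameters costs $O(K\log n/n)$ for fixed $s$.

The guarantees are in expectation and require a known value of $s$. The predictor solves convex programs and averages over masks anew for each query, and we make no claim about its practical speed. We have not determined the best power of $1/s$, nor whether the factor $\log n$ can be removed for a single ridge as it can in a fixed design [2].
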